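# The Exact Cost of Weighting by Learned Noise Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted least squares is usually run with noise variances that have been learned from a few samples. Since Cochran's work of 1937, the resulting loss of accuracy has been known asymptotically and for special designs. The available bounds that hold for every design grow without limit with the number of unknown variances. We determine the worst-case loss exactly. If each variance is learned with at least $t>4$ degrees of freedom, the error covariance is at most $(t-2)/(t-4)$ times that of the estimator that knows the variances. This holds for every design, any number of parameters and any number of variances. No other rule for turning the learned variances into weights achieves a smaller constant. For learned $n\times n$ covariance matrices, we find the smallest inflation that makes the reported error covariance conservative for every design, for all $t>n+3$. We also find the exact worst-case loss when $t\ge 12(n+3)$, determine it within a factor of four otherwise, and show that the asymptotic formula is not an upper bound when $n+3<t\le 2n+2$.

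## I. Introduction

An estimator that combines measurements from several sensors, experiments or regions should weight each source by the inverse of its noise covariance. These covariances are rarely known, so they are replaced by empirical ones. A source whose noise happens to look small then receives too much weight, and with many sources some of the weights are almost certainly far from correct. This raises two questions. How much accuracy can be lost, and by how much can the estimator understate its own error? In this paper, we answer them without any assumption on the design beyond identifiability.

*Related Work:* For a common mean of $k$ groups, with each variance learned with $t$ degrees of freedom, the loss factor tends to $(t-2)/(t-4)$ as $k\to\infty$ [2], [3]. Expansions for large $t$ are given in [4], [5], and an unbiased estimator of the variance of the weighted mean is given in [6]. For regression, limits with many groups and a fixed number of parameters are derived in [7], [8]. The same factor appears in frequency-domain system identification [9]. Exact finite-sample formulas exist in special cases, such as two groups [10] or a single Wishart matrix [11].

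The closest results are those of Kariya [12] and Kurata and Kariya [13]; see also [14]. They study the same question as we do, namely how to bound the loss by a constant that depends neither on the design nor on the true variances. Their method is the Kantorovich inequality. It gives the constant
$$
\mathbb E\left\{\frac{(l_{\max}+l_{\min})^2}{4\,l_{\max}l_{\min}}\right\},\tag{1}
$$
where $l_{\max}$ and $l_{\min}$ are the extreme ratios of learned to true variance. For fixed $t$, this constant tends to infinity with $k$. To our knowledge, it has remained open whether the true worst-case loss stays bounded, and what its value is.

Our approach comes from the work of Farokhi, Leong, Shames and Zamani on safe control [1]. They use the independence of a new disturbance from the learned covariance to average over that covariance. The first two moments of the inverse Wishart distribution then give guarantees that contain no unknown parameter. We apply this idea to one group at a time. The other groups enter through an arbitrary positive semi-definite shift of the Wishart matrix, so the moment formulas must be replaced by inequalities that hold for every shift. We also use the classical chi-square integration by parts formula, which is the scalar case of the identity in [15].

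*Contributions:* Lemma II.1 reduces the problem to a single group. Theorem III.2 proves the bound $(t-2)/(t-4)$ for every design, and Theorem III.3 shows that no weighting rule improves it. This settles the problem for learned variances.

We then turn to learned covariance matrices. Theorem IV.2 gives an inflation that makes the reported covariance conservative, and Theorem IV.3 bounds the loss. Proposition IV.4 shows that both results are sharp. Theorem IV.5 summarizes the worst-case loss. For $n\ge2$ and $n+3<t<12(n+3)$, we determine this loss only up to a factor of four.

*Notations:* The order $\preceq$ is the positive semi-definite order, $\|\cdot\|$ is the Euclidean norm, and $e_1$ is the first coordinate vector. The Wishart distribution with scale $\Sigma$ and $t$ degrees of freedom is $\mathcal W_n(\Sigma,t)$.

## II. Least Squares in the Presence of Learned Covariances

We observe $k$ groups of measurements
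$$
y_j=C_jx+w_j,\qquad j=1,\dots,k,
$$
of an unknown $x\in\mathbb R^q$. The matrix $C$ obtained by stacking the $C_j$ is known and has full column rank. The noises $w_j$ have zero mean, are mutually uncorrelated, and have unknown covariances $\Sigma_j\succ0$.

The learned covariances $\widehat\Sigma_1,\dots,\widehat\Sigma_k$ and the vector $(w_1,\dots,w_k)$ are mutually independent. Each group is of one of two kinds.

- *Learned variance:* $\Sigma_j=\sigma_j^2I$ has any size, and $\widehat\Sigma_j=\widehat\sigma_j^2I$ with $t_j\widehat\sigma_j^2/\sigma_j^2\sim\chi^2_{t_j}$. In this case we set $n_j=1$.
- *Learned covariance matrix:* $\Sigma_j$ is $n_j\times n_j$, and $t_j\widehat\Sigma_j\sim\mathcal W_{n_j}(\Sigma_j,t_j)$.

For example, $y_j$ can be the average of $t_j+1$ Gaussian replicates, with $\widehat\Sigma_j$ computed from the same replicates.

For $t>n+3$, define
$$
\theta:=t-n-1,\qquad \omega:=\frac{(t-n)(t-n-3)}{t-1},\qquad L:=\frac\theta\omega .
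$$
We write $\theta_j,\omega_j,L_j$ for their values at $(n_j,t_j)$. For $n=1$, these are $t-2$, $t-4$ and $(t-2)/(t-4)$. If $W\sim\mathcal W_n(I,t)$, then [15]
$$
\mathbb E\{W^{-1}\}=\theta^{-1}I,\qquad \mathbb E\{W^{-2}\}=(\theta\omega)^{-1}I.\tag{2}
$$

Given constants $\kappa_j>0$, let $S_j:=\kappa_j\widehat\Sigma_j$ and
$$
\widehat P:=\Big(\sum_jC_j^\top S_j^{-1}C_j\Big)^{-1},\qquad \widehat x:=\widehat P\sum_jC_j^\top S_j^{-1}y_j .
$$
The *plug-in* estimator has $\kappa_j=1$. The *inflated* estimator has $\kappa_j=t_j/\omega_j$. They give the same $\widehat x$ when all groups have the same $(n_j,t_j)$. We compare the error covariance $V$ with the covariance $P$ attained when the $\Sigma_j$ are known:
$$
V:=\mathbb E\{(\widehat x-x)(\widehat x-x)^\top\},\qquad P:=\Big(\sum_jC_j^\top\Sigma_j^{-1}C_j\Big)^{-1}.
$$
We also use the discounted information matrix
$$
\mathcal I:=\sum_jL_j^{-1}\,C_j^\top\Sigma_j^{-1}C_j .
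$$

Whitening each group by $\Sigma_j^{-1/2}$ changes none of these quantities. In the proofs of upper bounds, we therefore take $\Sigma_j=I$ and write $W_j:=t_j\widehat\Sigma_j$. For a fixed $c\in\mathbb R^q$, set
$$
a_j:=S_j^{-1}C_j\widehat Pc,\qquad v:=\mathbb E\{\widehat P\}c .
$$
Then $c^\top(\widehat x-x)=\sum_ja_j^\top w_j$, and
$$
\begin{aligned}
&c^\top Vc=\sum_j\mathbb E\{\|a_j\|^2\},&&\sum_jC_j^\top a_j=c,\\
&\sum_j\mathbb E\{a_j^\top S_ja_j\}=c^\top v,&&\mathbb E\{S_ja_j\}=C_jv .
\end{aligned}\tag{3}
$$
The vectors $a_j$ minimize $\sum_jb_j^\top S_jb_j$ subject to $\sum_jC_j^\top b_j=c$, and the minimum is $c^\top\widehat Pc$. Inserting deterministic $b_j$ shows that $\widehat P$ has moments of all orders, and that
$$
\mathbb E\{\widehat P\}\preceq\Big(\sum_j\kappa_j^{-1}C_j^\top\Sigma_j^{-1}C_j\Big)^{-1}.\tag{4}
$$

We call a triple $(\alpha,\beta,\gamma)$ of non-negative numbers *admissible* for a random matrix $W\succ0$ if, for every deterministic $Z\succeq0$,
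$$
\alpha\,\mathbb E\{B^2\}+\beta F^\top F\preceq\mathbb E\{BWB\},\tag{5}
$$
where $B:=(W+Z)^{-1}$ and $F:=\mathbb E\{(W-\gamma I)B\}$.

**Lemma II.1.** *Let $t_j>n_j+3$, and let $(\alpha,\beta,\gamma)$ be admissible for $W_j$. Then*
$$
\alpha\,\mathbb E\{\|a_j\|^2\}+\beta\,\|\mathbb E\{(W_j-\gamma I)a_j\}\|^2\le\mathbb E\{a_j^\top W_ja_j\}.
$$

*Proof:* For $\varepsilon>0$, let $N:=\varepsilon I+\sum_{i\ne j}C_i^\top S_i^{-1}C_i$ and $\widehat P_\varepsilon:=(N+C_j^\top S_j^{-1}C_j)^{-1}$. The matrix inversion lemma gives
$$
a_j^\varepsilon:=S_j^{-1}C_j\widehat P_\varepsilon c=(S_j+C_jN^{-1}C_j^\top)^{-1}C_jN^{-1}c .
$$
Thus $a_j^\varepsilon=(W_j+Z)^{-1}b$, where $Z\succeq0$ and $b$ depend only on the other groups and are independent of $W_j$. By (5), the claim holds for $a_j^\varepsilon$ conditionally on the other groups. Taking expectations, and applying Jensen's inequality to the second term, removes the conditioning.

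Finally, $(a_j^\varepsilon)^\top S_ja_j^\varepsilon\le c^\top\widehat Pc$, and hence $\|a_j^\varepsilon\|^2\le\operatorname{trace}(S_j^{-1})\,c^\top\widehat Pc$. Both bounds are integrable, the second by (2). We can therefore let $\varepsilon\downarrow0$ by dominated convergence. ∎

## III. Learned Variances

In this section, every group has a learned variance. We first prove the upper bound and then show that it is optimal.

### A. A bound valid for all designs

Let $\chi\sim\chi_t^2$ with $t>4$, let $z\ge0$, and put $f:=1/(\chi+z)$. Integration by parts gives $\mathbb E\{(\chi-t)h(\chi)\}=2\mathbb E\{\chi h'(\chi)\}$. Taking $h=f^r$ and using $\chi f=1-zf$, we obtain
$$
\mathbb E\{\chi f^r\}=(t-2r)\mathbb E\{f^r\}+2r\,\mathbb E\{zf^{r+1}\},\qquad r=1,2.\tag{6}
$$

**Lemma III.1.** *For $t>4$, the triples $(t-4,0,0)$ and $\big(\frac{t-4}{2},\frac1{2(t-2)},0\big)$ are admissible for $W=\chi I$.*

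*Proof:* Diagonalizing $Z$ reduces (5) to a scalar inequality for each eigenvalue $z$. Write $m_r:=\mathbb E\{f^r\}$ and $\theta=t-2>2$. The first triple is admissible by (6) with $r=2$. For the second, we must show that
$$
(\theta-2)m_2+\theta^{-1}(\mathbb E\{\chi f\})^2\le2\,\mathbb E\{\chi f^2\}.\tag{7}
$$
At $z=0$, both sides equal $2/\theta$. For $z>0$, define
$$
\eta:=\frac{zm_2}{m_1}\in(0,1),\qquad p:=\frac{\mathbb E\{\chi f\}}{m_1},\qquad s:=\frac{\mathbb E\{\chi f^2\}}{m_2}.
$$
By (6) and the Cauchy–Schwarz inequality $m_1m_3\ge m_2^2$,
$$
p=\theta+2\eta,\qquad s\ge s_0:=\theta-2+4\eta .
$$
From $\chi f=1-zf$, we get $(p+z)m_1=1$ and $\mathbb E\{\chi f^2\}=(1-\eta)m_1$. The latter implies $(1-\eta)z=\eta s$. Dividing (7) by $\mathbb E\{\chi f^2\}$ therefore turns it into
$$
\frac{\theta-2}{s}+\frac{p^2}{\theta\,[(1-\eta)p+\eta s]}\le2 .
$$
The left side decreases in $s$, so it suffices to take $s=s_0$. The bracket then equals $\bar s:=\theta+2\eta^2$, and $\bar s-s_0=2(1-\eta)^2\ge0$. Hence
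$$
\Big(2-\frac{\theta-2}{s_0}\Big)\bar s=\Big(1+\frac{4\eta}{s_0}\Big)\bar s\ge\theta+4\eta+2\eta^2\ge\theta+4\eta+\frac{4\eta^2}{\theta}=\frac{p^2}{\theta},
$$
which is the required inequality. ∎

**Theorem III.2.** *Assume that $t_j\ge t>4$ for all $j$. Then, for every $k$, $q$, $C$ and $\sigma_1,\dots,\sigma_k$:*

*(i) the plug-in estimator satisfies $V\preceq\dfrac{t-2}{t-4}\,P$;*

*(ii) the inflated estimator satisfies*
$$
V\preceq\mathcal I^{-1}=\Big(\sum_j\frac{t_j-4}{t_j-2}\,\frac{C_j^\top C_j}{\sigma_j^2}\Big)^{-1}.
$$

*Proof:* Let $R_j:=\mathbb E\{a_j^\top S_ja_j\}$ and $U_j:=\|\mathbb E\{S_ja_j\}\|^2=\|C_jv\|^2$. Since $W_j=(t_j/\kappa_j)S_j$, Lemmas II.1 and III.1 give
$$
(t_j-4)\mathbb E\{\|a_j\|^2\}\le\frac{2t_j}{\kappa_j}R_j-\frac{t_j^2}{\kappa_j^2(t_j-2)}U_j .\tag{8}
$$

For (ii), we have $t_j/\kappa_j=t_j-4$, so (8) reads $\mathbb E\{\|a_j\|^2\}\le2R_j-U_j/L_j$. Summing over $j$ and using (3),
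$$
c^\top Vc\le2c^\top v-v^\top\mathcal Iv\le c^\top\mathcal I^{-1}c .
$$

For (i), we have $\kappa_j=1$, and (8) can be written as
$$
\mathbb E\{\|a_j\|^2\}\le\frac{2t_j}{t_j-4}(R_j-U_j)+\frac{t_j}{t_j-2}U_j .
$$
Since $\mathbb E\{S_j\}=I$, the Cauchy–Schwarz inequality gives $U_j\le R_j$. Both coefficients decrease in $t_j$, so we may replace $t_j$ by $t$. Summing over $j$,
$$
c^\top Vc\le\frac1{t-4}\Big(2t\,c^\top v-\frac{t^2}{t-2}\,v^\top P^{-1}v\Big)\le\frac{t-2}{t-4}\,c^\top Pc ,
$$
where the last step maximizes over $v$. ∎

Part (ii) says that each group keeps at least the fraction $(t_j-4)/(t_j-2)$ of its information, whatever the other groups measure.

*Remark III.1 (Frequency-Domain Identification):* Consider a model that is linear in its parameters, with a known periodic input. Suppose that the output noise is circular Gaussian and independent across frequencies and periods. With $M\ge4$ periods, each frequency is a group of two real measurements with $t=2(M-1)$. The asymptotic loss factor $(M-2)/(M-3)$ of [9] is therefore an upper bound for every number of frequencies and every model order.

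### B. Optimality of the constant

The next result covers every rule that computes weights from the learned variances. It includes the plug-in rule.

**Theorem III.3.** *Let $y_j=x+w_j\in\mathbb R$ and $t_j=t>4$ for all $j$. Consider estimators $\sum_ja_jy_j$, where the $a_j$ are measurable functions of $(\widehat\sigma_1^2,\dots,\widehat\sigma_k^2)$ and $\sum_ja_j=1$. Then*
$$
\lim_{k\to\infty}\ \inf_{a}\ \sup_{\sigma_1,\dots,\sigma_k}\frac{\operatorname{Var}\{\sum_ja_jy_j\}}{P}=\frac{t-2}{t-4}.
$$

*Proof:* The upper bound is Theorem III.2. For the lower bound, put $\lambda_j:=\sigma_j^{-2}$ and $s_j:=t\widehat\sigma_j^2/2$. Then $s_j$ has the gamma density $p(s|\lambda_j)$ with shape $t/2$ and rate $\lambda_j$. The ratio in the statement is the expectation of $(\sum_ja_j^2/\lambda_j)(\sum_i\lambda_i)$.

Fix $\eta>0$ and $M>1$. Draw the $\lambda_j$ independently from the density proportional to $\lambda^{\eta-2}e^{-\lambda}$ on $[1/M,M]$. Let $\mu_j:=\mathbb E\{\lambda_j|s_j\}$ and $\psi_j:=1/\mathbb E\{\lambda_j^{-1}|s_j\}$. Given $s_1,\dots,s_k$, the $\lambda_j$ remain independent. The conditional expectation of the product above is therefore at least
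$$
\sum_j\frac{a_j^2}{\psi_j}\sum_{i\ne j}\mu_i\ \ge\ \frac{\max\{\sum_i\mu_i-M,\,0\}}{\sum_j\psi_j},
$$
by $\sum_ja_j=1$ and the Cauchy–Schwarz inequality. This bound does not depend on the rule. By the law of large numbers and Fatou's lemma, the lower limit in the statement is at least $\mathbb E\{\mu_1\}/\mathbb E\{\psi_1\}$.

Define $I_r(s):=\int_{1/M}^M\lambda^{r+\eta-2}e^{-\lambda}p(s|\lambda)\,d\lambda$. Then
$$
\frac{\mathbb E\{\psi_1\}}{\mathbb E\{\mu_1\}}=\frac{\int I_0^2/I_{-1}\,ds}{\int I_1\,ds}.
$$
As $M\to\infty$, the functions $I_{-1},I_0,I_1$ increase to finite gamma integrals, which satisfy
$$
\frac{I_0^2}{I_{-1}I_1}=\frac{t-4+2\eta}{t-2+2\eta},\qquad\int I_1\,ds=\Gamma(\eta).
$$
Since $I_0^2/I_{-1}\le I_1$ for every $M$, dominated convergence applies. Letting $M\to\infty$ and then $\eta\downarrow0$ gives the lower bound. ∎

*Remark III.2 (Scope of Optimality):* The constant is optimal uniformly in $k$. For a small fixed $k$, the bound (1) can be smaller. Estimators whose weights also depend on the residuals of the fit, such as that of Neyman and Scott [16], are outside the class in Theorem III.3 and can do better.

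## IV. Learned Covariance Matrices

A learned covariance matrix also contains spurious correlations, and it does not commute with the shift $Z$. The following counterpart of Lemma III.1 handles both effects.

**Lemma IV.1.** *Let $W\sim\mathcal W_n(I,t)$.*

*(i) If $t>n+3$, then $(\omega,0,0)$ is admissible.*

*(ii) If $t\ge12(n+3)$, then $\big(\frac{5\omega}6,\frac3{2\theta},\frac{2\theta}3\big)$ is admissible.*

*Proof:* See the Appendix. ∎

### A. Confidence bounds valid for all $t>n+3$

**Theorem IV.2.** *Let the groups be of either kind, with $t_j>n_j+3$ for all $j$. Then the inflated estimator satisfies*
$$
V\preceq\mathbb E\{\widehat P\},\qquad\mathbb E\{(\widehat x-x)^\top\widehat P^{-1}(\widehat x-x)\}\le q .
$$

*Proof:* Here $S_j=W_j/\omega_j$, and $(\omega_j,0,0)$ is admissible by Lemmas III.1 and IV.1. Lemma II.1 gives $\mathbb E\{\|a_j\|^2\}\le\mathbb E\{a_j^\top S_ja_j\}$. Summing over $j$ and using (3) proves the first claim.

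Let $D_j:=S_j^{-1}C_j\widehat PC_j^\top S_j^{-1}$. The expectation in the second claim equals $\sum_j\mathbb E\{\operatorname{trace}D_j\}$, while $\sum_j\operatorname{trace}(S_jD_j)=q$. It thus suffices to show that $\mathbb E\{\operatorname{trace}D_j\}\le\mathbb E\{\operatorname{trace}(S_jD_j)\}$.

Replace $\widehat P$ by $\widehat P_\varepsilon$ as in Lemma II.1. With $Z:=\omega_jC_jN^{-1}C_j^\top$ and $B_u:=(W_j+uZ)^{-1}$, the matrix inversion lemma gives
$$
D_j=\omega_j(B_0-B_1)=\omega_j\int_0^1B_uZB_u\,du .
$$
Therefore,
$$
\operatorname{trace}(S_jD_j)-\operatorname{trace}D_j=\int_0^1\operatorname{trace}\big(Z(B_uW_jB_u-\omega_jB_u^2)\big)\,du .
$$
By admissibility, this has non-negative expectation given the other groups. Since $0\preceq D_j\preceq S_j^{-1}$, we may let $\varepsilon\downarrow0$. ∎

*Remark IV.1 (Safety with Fused Measurements):* By Markov's inequality, $(\widehat x-x)^\top\widehat P^{-1}(\widehat x-x)\le q/\delta$ with probability at least $1-\delta$. On this event, a constraint $h^\top x+g^\top u\le d$ holds for every input $u$ that satisfies
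$$
h^\top\widehat x+g^\top u\le d-\sqrt{q/\delta}\,\|\widehat P^{1/2}h\|.
$$
This extends the constraint tightening of [1] to any number of sensors. In [1], which corresponds to $k=1$ and $C=I$, the inflation $t/\theta$ is enough. Fusion requires the larger factor $t/\omega$, as Proposition IV.4 shows.

### B. The worst-case loss

**Theorem IV.3.** *Let every group have a learned covariance matrix, with $t_j\ge12(n_j+3)$. Then the inflated estimator satisfies $V\preceq\mathcal I^{-1}$.*

*Proof:* Let $\bar a_j:=\mathbb E\{a_j\}$. By (3), $\mathbb E\{W_ja_j\}=\omega_jC_jv$. Apply Lemma II.1 with the triple in Lemma IV.1(ii), and multiply by $6/\omega_j$. This gives
$$
5\,\mathbb E\{\|a_j\|^2\}+\frac9{L_j}\|C_jv\|^2-12\,\bar a_j^\top C_jv+4L_j\|\bar a_j\|^2\le6\,\mathbb E\{a_j^\top S_ja_j\}.
$$
Summing over $j$ and using (3),
$$
5\,c^\top Vc\le9\,(2c^\top v-v^\top\mathcal Iv)-4\sum_jL_j\|\bar a_j\|^2 .
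$$
The expression in parentheses is at most $c^\top\mathcal I^{-1}c$. Moreover,
$$
c^\top\mathcal I^{-1}c=\sum_j\bar a_j^\top C_j\mathcal I^{-1}c\le\Big(\sum_jL_j\|\bar a_j\|^2\Big)^{1/2}(c^\top\mathcal I^{-1}c)^{1/2},
$$
so $\sum_jL_j\|\bar a_j\|^2\ge c^\top\mathcal I^{-1}c$. Hence $5\,c^\top Vc\le5\,c^\top\mathcal I^{-1}c$. ∎

From now on, all groups have learned $n\times n$ covariance matrices with $t\ge n$ degrees of freedom. Let $\mathcal L(n,t)$ be the smallest constant for which the plug-in estimator satisfies $V\preceq\mathcal L(n,t)P$ for all $k$, $q$, $C$ and $\Sigma_j$. For $t>n+3$, put $M_1:=t/\theta$ and $M_2:=t^2/(\theta\omega)$, so that $L=M_2/M_1^2$.

**Proposition IV.4.** *If $t\le n+3$, then $\mathcal L(n,t)=\infty$. If $t>n+3$, then*
$$
\mathcal L(n,t)\ge\frac{1-\phi+\phi M_2}{(1-\phi+\phi M_1)^2}\quad\text{for all }\phi\in[0,1],\tag{9}
$$
*and each inequality in Theorem IV.2 fails for some design if $\kappa_j=t/\omega$ is replaced by a smaller constant.*

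*Proof:* Take $\Sigma_j=I$. Define
$$
A_r:=\frac1k\sum_{j=1}^k(\widehat\Sigma_j^{-r})_{11},\qquad r=1,2,
$$
and let $u_j:=(\widehat\Sigma_j^{-1})_{11}$, which is distributed as $t/\chi^2_{t-n+1}$.

First take $q=1$ and $C_j=e_1/\sqrt k$. Then $P=1$ and $V=\mathbb E\{A_2/A_1^2\}$.

Suppose that $t\le n+3$. Then $\mathbb E\{u_j^2\}=\infty$, so $A_2\ge k^{-1}\sum_ju_j^2\to\infty$ almost surely. For any $b>0$, let $\pi_b$ be the fraction of indices with $u_j>b$. The Cauchy–Schwarz inequality gives $A_1\le b+\sqrt{\pi_bA_2}$. Letting $k\to\infty$ and then $b\to\infty$ shows that $A_1^2/A_2\to0$. By Fatou's lemma, $V\to\infty$.

Now suppose that $t>n+3$, so that $A_r\to M_r$ almost surely by (2). With a common inflation $\kappa$, we have $\widehat P=\kappa/A_1$. The variables $1/A_1\le k^{-1}\sum_ju_j^{-1}$ are uniformly integrable, so $\mathbb E\{\widehat P\}\to\kappa/M_1$. By Fatou's lemma, both $V/\mathbb E\{\widehat P\}$ and $\mathbb E\{(\widehat x-x)^2/\widehat P\}$ have lower limit at least $M_2/(\kappa M_1)=t/(\kappa\omega)$. This exceeds one if $\kappa<t/\omega$.

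To prove (9), use $2k$ groups. Let $p\in\mathbb R^{2kn}$ have blocks $e_1/\sqrt k$ in the first $k$ groups and zero elsewhere. Define $p'$ in the same way on the last $k$ groups. Let the first column of $C$ be $\sqrt\phi\,p+\sqrt{1-\phi}\,p'$. Let its other columns be an orthonormal basis of the vectors that are supported on the last $k$ groups and orthogonal to $p'$. Then $P=I$.

For $c=e_1$, the constraint $\sum_jC_j^\top a_j=c$ forces the last $k$ blocks of $a$ to form a multiple of $p'$. Let $A_0:=k^{-1}\sum_{j>k}(\widehat\Sigma_j)_{11}$. Minimizing $\sum_ja_j^\top\widehat\Sigma_ja_j$ under the one remaining constraint gives
$$
\sum_j\|a_j\|^2=\frac{(1-\phi)A_0^{-2}+\phi A_2}{\big((1-\phi)A_0^{-1}+\phi A_1\big)^2}.
$$
Since $A_0\to1$ almost surely, Fatou's lemma yields (9). ∎

**Theorem IV.5.** *Let $t>n+3$.*

*(i) If $n=1$ or $t\ge12(n+3)$, then*
$$
\mathcal L(n,t)=L=\frac{(t-1)(t-n-1)}{(t-n)(t-n-3)}.
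$$

*(ii) In all cases, $t/(4\omega)\le\mathcal L(n,t)\le t/\omega$.*

*(iii) If $t\le2n+2$, then $\mathcal L(n,t)>L$.*

*Proof:* Taking $\phi=1$ in (9) gives $\mathcal L(n,t)\ge L$. Together with Theorems III.2 and IV.3, this proves (i).

The upper bound in (ii) follows from Theorem IV.2 and (4). For the lower bound, take $\phi=1/M_1$ in (9). The numerator is at least $M_2/M_1=t/\omega$, and the denominator is at most four.

For (iii), the logarithmic derivative of the right side of (9) at $\phi=1$ is $2/M_1-1-1/M_2$. This is negative when $M_1\ge2$, that is, when $t\le2n+2$. ∎

*Remark IV.2 (Effect of Nuisance Parameters):* In the design behind (9), nuisance parameters prevent the last $k$ groups from fitting their spurious correlations. The first $k$ groups can fit theirs, and so appear more precise than they are by the factor $M_1$. The estimator then favours the groups that it uses least efficiently. By Theorem III.2, this effect never pushes the loss above $L$ when $n=1$.

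## V. Numerical Example

We evaluate the bounds in three cases. No simulation is involved.

Consider $k=1000$ learned variances with $t=6$. Each variable $3\widehat\sigma_j^2/\sigma_j^2$ has a gamma distribution with shape three. The smallest of them is below $0.2$ with probability greater than $0.68$, and the largest exceeds $10$ with probability greater than $0.93$. Thus $l_{\max}/l_{\min}\ge50$ with probability at least $0.61$, and the bound (1) exceeds $8$. Theorem III.2 gives the factor $2$, for this and every other $k$. With $t=24$, it limits the increase in error covariance to ten percent.

For three-axis sensors with $t=72$, the worst-case loss is $L\approx1.060$. The required inflation is $t/\omega\approx1.123$, whereas the correction based on the inverse Wishart mean alone is $t/\theta\approx1.059$.

For $n=10$ and $t=14$, the asymptotic formula gives $L=9.75$. However, (9) with $\phi=1/4$ shows that some designs lose a factor of more than $14.6$.

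## VI. Conclusions

We determined the worst-case cost of weighting by learned variances. It equals $(t-2)/(t-4)$, so the classical limit for a common mean bounds the loss of every finite design, and no other weighting of the learned variances has a smaller worst case. For learned covariance matrices, we found the smallest inflation that makes the reported covariance conservative, and the exact loss when $t\ge12(n+3)$.

Two questions remain. The first is the exact value of $\mathcal L(n,t)$ for $n\ge2$ and smaller $t$. We have not optimized the constant $12$, and we do not know whether the maximum of (9) over $\phi$ is always the answer. The second concerns several vector measurements that share one learned covariance matrix, as in seemingly unrelated regressions. Lemma IV.1 does not cover that case.

## Appendix

### A. Reduction to one diagonal entry

By orthogonal invariance, we may take $Z$ diagonal. Conjugation by a diagonal matrix of signs then preserves both $Z$ and the law of $W$. Hence the expectations of $B$, $WB$, $B^2$ and $BWB$ are diagonal. After permuting coordinates, it suffices to check the $(1,1)$ entry of (5).

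Write $Z=\operatorname{diag}(z,Z_1)$. The partitioned Wishart decomposition [17, Theorem 3.2.10] states that
$$
W=\begin{bmatrix}\chi+\|g\|^2&g^\top W_1^{1/2}\\ W_1^{1/2}g&W_1\end{bmatrix},
$$
where $\chi\sim\chi^2_{\theta+2}$, $g\sim\mathcal N(0,I_{n-1})$ and $W_1\sim\mathcal W_{n-1}(I,t)$ are independent. For $n=1$, all terms involving $g$ or $W_1$ are absent. Define
$$
B_1:=(W_1+Z_1)^{-1},\qquad T:=I-W_1^{1/2}B_1W_1^{1/2},
$$
so that $0\preceq T\preceq I$, and put
$$
s:=g^\top Tg,\qquad f:=\frac1{\chi+z+s},\qquad b:=W_1^{-1/2}(I-T)g .
$$
Block inversion gives $Be_1=f\,[1,\,-b^\top]^\top$. Consequently,
$$
\begin{aligned}
B_{11}&=f,&(WB)_{11}&=1-zf=(\chi+s)f,\\
(B^2)_{11}&=(1+\|b\|^2)f^2,&(BWB)_{11}&=(\chi+\|Tg\|^2)f^2 .
\end{aligned}
$$

Let $\Delta:=\mathbb E\{(BWB)_{11}\}-\omega\,\mathbb E\{(B^2)_{11}\}$. Let $\mu:=\mathbb E\{\operatorname{trace}W_1^{-1}\}=(n-1)/(t-n)$, and note that $\theta-2=\omega(1+\mu)$. Apply (6) conditionally on $(g,W_1)$, with $\theta+2$ degrees of freedom and shift $z+s$. This gives
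$$
\Delta=4\,\mathbb E\{(z+s)f^3\}+\mathbb E\{\|Tg\|^2f^2\}+\omega\,\mathbb E\{(\mu-\|b\|^2)f^2\}.\tag{10}
$$

### B. Proof of Lemma IV.1(i)

We twice use Chebyshev's association inequality: an increasing and a decreasing function of one real random variable have non-positive covariance.

Let $\Psi:=\mathbb E\{f^2|W_1\}$. Given $W_1$, express $g$ in an orthonormal eigenbasis of $T$. Then $f$ is even in each $g_i$ and non-increasing in $g_i^2$. Therefore $\mathbb E\{gg^\top f^2|W_1\}$ is diagonal, with entries at most $\Psi$. It follows that
$$
\mathbb E\{\|b\|^2f^2|W_1\}\le\Psi\operatorname{trace}\big(W_1^{-1}(I-T)^2\big).\tag{11}
$$

The function $\Psi$ depends only on the eigenvalues of $T$ and is non-increasing in each of them. These are also the eigenvalues of $Z_1^{1/2}(W_1+Z_1)^{-1}Z_1^{1/2}$. Thus $\Psi$ is non-decreasing in $W_1$ for the order $\preceq$.

For each $i$, the Schur complement $1/(W_1^{-1})_{ii}$ is independent of the collection of entries of $W_1$ other than the $(i,i)$ entry. This follows from the same decomposition as above. With those entries fixed, $W_1$ increases with the Schur complement. Hence $\mathbb E\{(W_1^{-1})_{ii}\Psi\}\le\mathbb E\{(W_1^{-1})_{ii}\}\mathbb E\{\Psi\}$, and summing over $i$ gives
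$$
\mathbb E\{\Psi\operatorname{trace}W_1^{-1}\}\le\mu\,\mathbb E\{\Psi\}.\tag{12}
$$

Define $G:=W_1^{-1/2}(2T-T^2)W_1^{-1/2}\succeq0$. Combining (10)–(12),
$$
\Delta\ge4\,\mathbb E\{(z+s)f^3\}+\mathbb E\{\|Tg\|^2f^2\}+\omega\,\mathbb E\{\Psi\operatorname{trace}G\}\ge0.\tag{13}
$$
This proves (i). ∎

### C. Proof of Lemma IV.1(ii)

Put $m:=\mathbb E\{f\}$, $\varrho:=\mathbb E\{(WB)_{11}\}-\theta m$ and $\tau:=\mathbb E\{s\}=\mathbb E\{\operatorname{trace}T\}$. We compare $\Delta$ with $m\varrho$.

*Lower bound on $\Delta$.* Let $\ell:=t+2+z$. Condition on $W_1$ and use the eigenbasis of $T$. The mean of $\chi+z+s$ is at most $t+z$. Under the law reweighted by $g_i^2$, its mean is at most $\ell$. Jensen's inequality therefore gives
$$
\mathbb E\{f^r|W_1\}\ge\ell^{-r},\qquad\mathbb E\{g_i^2f^r|W_1\}\ge\ell^{-r},\qquad r=2,3 .
$$
Substituting in (13),
$$
\Delta\ge\frac{4(z+\tau)}{\ell^3}+\frac{\mathbb E\{\operatorname{trace}T^2\}+\omega\,\mathbb E\{\operatorname{trace}G\}}{\ell^2}.
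$$

Next, $G=G(W_1)=W_1^{-1}-B_1+B_1Z_1B_1$ is the gradient of
$$
W_1\mapsto-\int_0^1\operatorname{trace}\big(Z_1(W_1+uZ_1)^{-1}\big)\,du-\operatorname{trace}(Z_1B_1).
$$
This function is concave, because matrix inversion is operator convex. Hence
$$
\operatorname{trace}\big((G(W_1)-G(tI))(W_1-tI)\big)\le0 .
$$
Taking expectations and using $\mathbb E\{W_1\}=tI$, we get
$$
t\,\mathbb E\{\operatorname{trace}G\}\ge\mathbb E\{\operatorname{trace}(GW_1)\}=\mathbb E\{\operatorname{trace}(2T-T^2)\}.
$$
Since $\omega\le t$, it follows that
$$
\Delta\ge\frac2{\ell^2}\Big(\frac{2(z+\tau)}\ell+\frac\omega t\,\tau\Big).\tag{14}
$$

*Upper bound on $m\varrho$.* By (6) with $r=1$,
$$
\varrho=2\,\mathbb E\{(z+s)f^2\}+\mathbb E\{sf\}\ge0 .
$$
The variable $f_0:=1/(\chi+z)$ is at least $f$ and is independent of $s$. By (6) and $(\chi+z)f_0=1$,
$$
1\ge(\theta+z)\mathbb E\{f_0\},\qquad\mathbb E\{f_0\}\ge(\theta-2+z)\mathbb E\{f_0^2\}.
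$$
Therefore,
$$
m\varrho\le\frac1{(\theta+z)^2}\Big(\frac{2(z+\tau)}{\theta-2+z}+\tau\Big).\tag{15}
$$

*Combining the bounds.* Let $\xi:=1-(n+3)/t\ge11/12$. Then
$$
\frac{\theta+z}\ell\ge\xi,\qquad\frac{\theta-2+z}\ell\ge\frac{\xi t}{t+2}\ge\xi^2,\qquad\frac\omega t=\xi\,\frac{t-n}{t-1}\ge\xi^2 .
$$
Thus (14) and (15) give $\Delta\ge2\xi^4m\varrho\ge\frac75m\varrho$.

Jensen's inequality gives $m\ge1/(t+z)$, so
$$
\varrho=1-(z+\theta)m\le(n+1)m\le\frac{\theta m}{11}.
$$
The Cauchy–Schwarz inequality gives
$$
\mathbb E\{(BWB)_{11}\}\ge\mathbb E\{\chi f^2\}\ge\frac{m^2}{\mathbb E\{\chi^{-1}\}}=\theta m^2 .
$$
For $\gamma=2\theta/3$, we have $3F_{11}=\theta m+3\varrho$. Hence
$$
\begin{aligned}
6\,\mathbb E\{(BWB)_{11}\}-5\omega\,\mathbb E\{(B^2)_{11}\}&=\mathbb E\{(BWB)_{11}\}+5\Delta\\
&\ge\theta m^2+7m\varrho\\
&\ge\theta m^2+6m\varrho+\frac{9\varrho^2}\theta=\frac9\theta F_{11}^2 .
\end{aligned}
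$$
Dividing by six gives (5) for the triple in (ii). ∎
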